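# Common Shocks with Idiosyncratic Marks: A Sharp Criterion for Generic Uniqueness of Mean-Field Equilibria under Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when common noise by random measures removes the multiplicity of equilibria in mean-field games with strategic complementarities. Agents steer a state in $\mathbb R^d$ at quadratic cost. Their other costs are convex in the state, with Lipschitz gradients whose dependence on the population law is bounded and monotone but need not be small. The noise is additive and square integrable. It consists of an idiosyncratic Lévy process, a common Brownian motion, and Poisson shocks that occur at common times and carry both common and idiosyncratic marks. We prove that every such game has a unique equilibrium for generic initial laws if and only if every weighted average of the coordinates of the population-averaged noise has infinite variation. If this condition fails, some smooth game has several equilibria on an open set of initial laws. Genericity cannot be dropped, as we show by an example with two independent common jump processes of infinite variation. Under further conditions on the noise and the initial law, we obtain uniqueness without exceptions.

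## 1 Introduction

We study mean-field games (MFGs) in which agents want to keep up with their peers and are exposed to common shocks. A shock need not affect all agents alike. It may hit a small fraction of them, or move some up and others down. We ask which noises of this kind make the equilibrium unique, however strong the interaction is.

Our starting point is the work of Becherer and Hesse [BH24]. They describe common and idiosyncratic noise by one random measure, so that a single jump can carry a common and an idiosyncratic mark. For games of investment and hedging under relative performance concerns, they prove existence and uniqueness without a weak interaction condition. Their proof uses that the benchmark is linear and that the average trading gain can be replicated; it does not rely on the jumps. When positions are costly to adjust and the benchmark is nonlinear, the wish to keep up can be self-fulfilling. It is then natural to ask whether the noise itself can take the place of weak interaction. We answer this question for games with controlled drift and additive noise. The answer depends only on the projection $\bar\Lambda$ of an agent's noise onto the common information.

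Our results, for the convex games with complementarities in Assumption 3.1, are the following.

(i) If $n\cdot\bar\Lambda$ has infinite variation for every nonzero $n\ge0$, then the initial laws with several equilibria form a meagre set. Almost every translate of any given law has a unique equilibrium (Theorem 3.4.1).

(ii) If this fails for one such $n$, then some smooth game has several equilibria for all initial laws in an open set (Theorem 3.4.2).

(iii) The exceptional set in (i) can be nonempty, even for $d=2$ and a common noise with independent coordinates (Theorem 3.5.3).

(iv) We give sufficient conditions for uniqueness at a prescribed initial law (Theorem 3.5.1–2). For $d=1$, infinite variation of $\bar\Lambda$ suffices if the idiosyncratic parts of the common shocks are bounded and the initial density has a Lipschitz logarithm.

Our method starts from the translation argument of Frankel and Pauzner [FP00] and Burdzy, Frankel and Pauzner [BFP01] for binary coordination games, which resembles the sliding method [BN91]. One equilibrium is pushed towards another until they touch, and the noise shows that it can be pushed further. That argument uses a noise that shifts everybody's incentives in the same direction, and we do not have one. We therefore replace the order between two populations by a small mean-square violation of the order. To first order, this violation responds only to a weighted average of the shock. A coupling that desynchronizes finitely many selected shocks exploits the first-order term and keeps the second-order term negligible. This yields a comparison principle for arbitrary equilibria, with a constant that does not depend on the noise (Proposition 5.1).

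MFGs go back to [LL07, HMC06]; see [CD18] for common noise. Brownian common noise is known to restore uniqueness in linear-quadratic games [FT18], under infinite-dimensional forcing [Del19], and in finite-state games with Wright–Fisher noise [BCCD21]. In translation invariant games, additive common noise can be transformed away [LW15], so results like ours need some structure. Games with complementarities, also called submodular, are studied in [DFFN21]. Dianetti [Dia22] constructs their extremal strong equilibria under Brownian common noise, and our existence proof follows his. Daudin, Jackson and Seeger [DJS26] show that finite-player equilibria select the minimizer in a class of submodular potential games, for generic initial conditions. We assume no potential and prove uniqueness in the limiting game itself.

The closest analytic result is due to Dabkowski, Kiselev, Silvestre and Vicol [DKSV14]. For the scalar Burgers equation with a regular symmetric jump kernel, their threshold between global regularity and blow-up amounts to infinite variation. We require no regularity or symmetry of the jump measure, and our games need not reduce to finitely many dimensions.

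Section 2 describes the noise. Section 3 formulates the game, states the theorems and solves the single-agent problem. Section 4 constructs feedback fields and extremal equilibria. Section 5 proves the comparison principle and the main theorem. Sections 6 and 7 treat the exceptional set. Three auxiliary lemmas are in the appendix.

## 2 Preliminaries

This section introduces the noise, our conditions on it, and a measure of the failure of order. Fix $T>0$ and $d\ge1$. Inequalities, $\vee$, $\wedge$ and $x^\pm$ are understood coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $\Sigma=\{n\ge0:n\cdot\mathbf 1=1\}$.

### 2.1 Stochastic basis and random measure

The noise has three independent sources:

- a centred square-integrable Lévy process $I$ in $\mathbb R^d$;
- a $d$-dimensional Brownian motion $W$;
- a Poisson random measure $\mu$ on $(0,T]\times E\times[0,1]$ with intensity $ds\,\nu(de)\,du$, where $\nu$ is a $\sigma$-finite measure on a standard Borel space $E$.

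Let $\sigma\in\mathbb R^{d\times d}$ and let $\gamma:E\times[0,1]\to\mathbb R^d$ be Borel. Put
$$\bar\gamma(e)=\int_0^1\gamma(e,u)\,du,\qquad q(e)=\int_0^1|\gamma(e,u)|^2du,$$
and assume $\int q\,d\nu<\infty$. With a tilde denoting compensation, the noise of the representative agent is
$$\Lambda_s=I_s+\sigma W_s+\int_{(0,s]\times E\times[0,1]}\gamma\,d\tilde\mu .$$
Any of the three terms may vanish.

The *common noise* consists of $W$ and the image $\mu^0$ of $\mu$ on $(0,T]\times E$. Thus all agents share the time and the mark $e$ of a shock, and each draws her own mark $u$.

For a game started at time $t$, let $\mathcal F_s$ be generated by the noise on $(t,s]$ and an independent initial $\sigma$-field. Let $\mathcal F^0_s$ be generated by the common noise on $(t,s]$. We work on standard Borel spaces and complete all filtrations. By independence of increments, $\mathcal F_s$ and $\mathcal F_T^0$ are conditionally independent given $\mathcal F^0_s$. This is the immersion property assumed in [BH24].

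For $t=0$, the *projected noise* is the Lévy process
$$\bar\Lambda_s=\mathbb E[\Lambda_s\mid\mathcal F_T^0]=\sigma W_s+\int_{(0,s]\times E}\bar\gamma\,d\tilde\mu^0 .$$

### 2.2 Conditions on the common noise

Our main condition says that $n\cdot\bar\Lambda$ has infinite variation for all $n\in\Sigma$:
$$\text{for every }n\in\Sigma,\qquad \sigma^\top n\ne0\quad\text{or}\quad\int_E|n\cdot\bar\gamma|\,d\nu=\infty. \tag{IV}$$
We also use an orthant condition, in which $\bar\Lambda'$ is an independent copy of $\bar\Lambda$:
$$\limsup_{s\downarrow0}\ \frac1s\min_i\big(\bar\Lambda'^{\,i}_s-\bar\Lambda^i_s\big)=\infty\quad\text{a.s.} \tag{O}$$

Recall two facts about a real Lévy process $L$.

- **(L1)** If $L$ has finite variation, then $L_s/s$ has a finite limit a.s. as $s\downarrow0$ [Sat99, Thm. 43.20].
- **(L2)** If $L$ has infinite variation, then $\limsup_{s\downarrow0}L_s/s=\infty$ a.s. (Rogozin's theorem, [Sat99, Thm. 47.1]).

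By (L1), (O) implies (IV). By (L2), the two conditions agree for $d=1$.

**Example 2.1.** Let $\sigma=0$.

1. If $\nu$ is finite, as the intensities in [BH24] are, then (IV) fails.
2. Let $d=1$ and $\nu(de)=e^{-1-\alpha}de$ on $(0,1]$. Let $\gamma(e,u)=e\,1_{\{u\le e^\beta\}}$, with $\beta>0$ and $\alpha<2+\beta$. A shock of size $e$ hits only the fraction $e^\beta$ of the agents. Condition (IV) holds exactly when $\alpha\ge1+\beta$.
3. With the same $\nu$ and $1<\alpha<2$, let $\gamma(e,u)=e^\beta+e\,\mathrm{sign}(2u-1)$, where $\beta>1$. Almost every shock moves half of the agents up and half down. Each agent's path has infinite variation, but (IV) holds only when $\beta\le\alpha$.
4. Let $d=2$ and $\bar\Lambda=(2,-1)L^1+(1,-2)L^2$, with independent pure-jump processes $L^1,L^2$ of infinite variation. Then (IV) holds, although every jump of $\bar\Lambda$ moves the two coordinates in opposite directions.

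### 2.3 Order and shortfall

Let $\mathcal P_2$ be the space of laws on $\mathbb R^d$ with finite second moment, with the Wasserstein distance $\mathcal W_2$. We write $\langle m\rangle$ for the mean of $m$ and $m+x$ for its translate by $x$. We write $m\preceq m'$ if there are $\xi\sim m$ and $\xi'\sim m'$ with $\xi\le\xi'$.

For $r\in\mathbb R$, define the *shortfall*
$$\varrho_r(m,m')=\min_{\xi\sim m,\ \xi'\sim m'}\big\|(\xi+r\mathbf 1-\xi')^+\big\|_{L^2}.$$
The minimum exists by tightness and lower semicontinuity. The shortfall is nondecreasing in $r$ and vanishes when $m+r\mathbf 1\preceq m'$. By the gluing lemma, it is $1$-Lipschitz for $\mathcal W_2$ in each law.

## 3 The mean-field game with complementarities

We now formulate the game and the main results. Let $f:[0,T]\times\mathbb R^d\times\mathcal P_2\to\mathbb R$ and $g:\mathbb R^d\times\mathcal P_2\to\mathbb R$ be Borel. Subtracting terms that an agent cannot influence, we may suppose that both vanish at $x=0$.

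**Assumption 3.1.** The costs $f,g$ are convex and differentiable in $x$. Put $F=-\nabla_xf$ and $G=-\nabla_xg$. There is $K\ge1$ such that $H=G$ and every $H=F(s,\cdot,\cdot)$ satisfy:

1. $|H(0,m)|\le K$ and $|H(x,m)-H(x',m')|\le K|x-x'|+K\min\{1,\mathcal W_2(m,m')\}$;
2. $H^i(x,m)\le H^i(x',m')$ whenever $x\le x'$, $x^i=x'^{\,i}$ and $m\preceq m'$.

Part 2 expresses complementarity. Neither $K$ nor $T$ is assumed to be small.

A *flow* is a càdlàg $\mathcal P_2$-valued process adapted to $(\mathcal F_s^0)$. Given $(t,m)$ and an $\mathcal F_t$-measurable $\xi\sim m$, the game has three steps.

1. Fix a flow $M$.
2. Over square-integrable progressive controls $\alpha$, minimize
$$\mathbb E\Big[\int_t^T\Big(\tfrac12|\alpha_s|^2+f(s,X_s,M_s)\Big)ds+g(X_T,M_T)\Big],\qquad X_s=\xi+\int_t^s\alpha_u\,du+\Lambda_s-\Lambda_t .$$
3. Require $M_s=\mathrm{Law}(X_s\mid\mathcal F^0_T)$ for the optimal state $X$ and all $s\in[t,T]$.

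**Definition 3.2.** A flow satisfying step 3 is a *mean-field equilibrium* (MFE) from $(t,m)$. We denote by $\mathcal N$ the set of $m\in\mathcal P_2$ for which there is more than one MFE from $(0,m)$.

**Example 3.3.** Let $X$ be the net position of an insurer in $d$ lines of business. It is moved by unhedgeable claims $\Lambda$ and by costly adjustments $\alpha$. Take $f=0$ and
$$g(x,m)=|x-\rho\,b(m)|^2,$$
where $\rho\ge0$ and the benchmark $b$ is bounded, Lipschitz and nondecreasing, for instance a capped industry average. This is a counterpart, with adjustment costs and a nonlinear benchmark, of the quadratic hedging criterion in [BH24, Sec. 7]. Assumption 3.1 holds for every competition weight $\rho\ge0$.

An MFE always exists, by Lemma 4.2. Our main theorem concerns uniqueness.

**Theorem 3.4.** Fix $T>0$ and a noise as in Section 2.1.

1. Suppose that (IV) holds. Then, for all costs satisfying Assumption 3.1, the set $\mathcal N$ is meagre in $(\mathcal P_2,\mathcal W_2)$. Moreover, for every $m\in\mathcal P_2$, the set $\{z\in\mathbb R:m+z\mathbf 1\in\mathcal N\}$ is countable and the set $\{x\in\mathbb R^d:m+x\in\mathcal N\}$ is Lebesgue null.
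2. Suppose that (IV) fails, and let $R>0$. Then there are costs satisfying Assumption 3.1, with $f=0$ and $g$ a smooth function of $(x,\langle m\rangle)$, such that $\mathcal N$ contains every $m$ with $|\langle m\rangle|\le R$.

The second theorem concerns the exceptional set in part 1.

**Theorem 3.5.**

1. Let Assumption 3.1 and (O) hold. If $\gamma=\bar\gamma$, then $\mathcal N=\emptyset$. If $\gamma-\bar\gamma$ is bounded, then $\mathcal N$ contains no law that has a density with Lipschitz logarithm.
2. Let Assumption 3.1 hold with $d=1$ and $\sigma=0$. Let $\nu(de)=|e|^{-1-\alpha}de$ on $0<|e|\le1$, with $1\le\alpha<2$. Let $\gamma(e,u)=e\,h(u)$, where $h\in L^2[0,1]$ and $\int h\ne0$. Then $\mathcal N=\emptyset$.
3. For $d=2$ there are a horizon $T$, costs satisfying Assumption 3.1, and a pure-jump noise $\Lambda=\bar\Lambda$ with independent coordinates, such that (IV) holds and $\mathcal N$ contains every centred law.

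**Remark 3.6.** The process $I$ plays no role in the criterion, so a nondegenerate idiosyncratic diffusion neither helps nor harms. For $d=1$ and general marks, we do not know whether (IV) implies $\mathcal N=\emptyset$.

We begin the proofs with the single-agent problem. A *datum* is a pair of random vector fields, $\mathfrak f_s(x)$ progressive and $\mathfrak g(x)$ $\mathcal F_T$-measurable, with the following properties. Each is the negative gradient of a convex function, is $K$-Lipschitz, and is bounded at $x=0$. Its $i$-th coordinate is nondecreasing in $x^j$ for $j\neq i$. A flow $M$ defines the datum $(F(s,\cdot,M_s),G(\cdot,M_T))$.

**Proposition 3.7.** For each datum and each $\xi\in L^2(\mathcal F_t)$, the system
$$X_s=\xi+\int_t^sY_u\,du+\Lambda_s-\Lambda_t,\qquad Y_s=\mathbb E\Big[\mathfrak g(X_T)+\int_s^T\mathfrak f_u(X_u)\,du\ \Big|\ \mathcal F_s\Big] \tag{3.1}$$
has a unique càdlàg solution with square-integrable supremum, and $Y$ is the unique optimal control. Let $(X',Y')$ be the solution for $(\mathfrak f',\mathfrak g',\xi')$, and put $\Delta=X'-X$ and $\eta=Y'-Y$.

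1. If $|\mathfrak f'-\mathfrak f|\le a$ and $|\mathfrak g'-\mathfrak g|\le a$, then $|\eta_s|\le C_1(|\Delta_s|+a)$, where $C_1$ depends only on $K$ and $T$.
2. If $\xi\le\xi'$, $\mathfrak f\le\mathfrak f'$ and $\mathfrak g\le\mathfrak g'$, then $\Delta\ge0$ and $\eta\ge-K\Delta$. If in addition $\Delta_t=\eta_t=0$, then $\Delta\equiv0$.

*Proof.* The cost is continuous and strongly convex on the Hilbert space of controls. Its gradient at $\alpha$ is $\alpha-Y$, with $Y$ given by the second formula in (3.1). This proves existence and uniqueness. Write $\delta\mathfrak f=\mathfrak f'(X')-\mathfrak f(X)$, and define $\delta\mathfrak g$ likewise.

*Part 1.* Put $A=\mathbb E[\sup_{u\ge s}|\Delta_u|\mid\mathcal F_s]$. Then $|\eta_s|\le(1+T)(KA+a)$. Convexity gives $\Delta\cdot\delta\mathfrak f\le a|\Delta|$, and similarly for $\mathfrak g$. The product rule for $\Delta\cdot\eta$ therefore yields
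$$(A-|\Delta_s|)^2\le T\,\mathbb E\Big[\int_s^T|\eta_u|^2du\ \Big|\ \mathcal F_s\Big]\le T\big((1+T)aA+|\Delta_s||\eta_s|\big).$$
These inequalities bound $A$, and then $|\eta_s|$, by a multiple of $|\Delta_s|+a$.

*Part 2.* If $\Delta^i<0$, then $X'$ and $X\wedge X'$ have the same $i$-th coordinate, so $\mathfrak f^i(X')\ge\mathfrak f^i(X\wedge X')$. By convexity,
$$\Delta^-\cdot\delta\mathfrak f\ge(X-X\wedge X')\cdot\big(\mathfrak f(X\wedge X')-\mathfrak f(X)\big)\ge0,$$
and the same holds for $\mathfrak g$. The product rule for $\Delta^-\cdot\eta$ gives
$$\mathbb E\int_t^T\sum_i1_{\{\Delta^i<0\}}(\eta^i)^2ds=-\mathbb E\Big[\Delta_T^-\cdot\delta\mathfrak g+\int_t^T\Delta^-\cdot\delta\mathfrak f\,ds\Big]\le0 .$$
Hence $\Delta\ge0$. Consequently $\delta\mathfrak f\ge-K\Delta$ and $\delta\mathfrak g\ge-K\Delta_T$.

The process $\zeta=\eta+K\Delta$ has drift $-\delta\mathfrak f+K\eta\le K\zeta$, and $\zeta_T\ge0$. So each coordinate of $e^{-Ks}\zeta_s$ is a nonnegative supermartingale. If $\zeta_t=0$, then $\zeta\equiv0$ and $\dot\Delta=-K\Delta$, which proves the last claim. ∎

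## 4 Feedback fields and extremal equilibria

This section reduces uniqueness to a statement about the agents' feedback at the initial time.

For a flow $M$, let $v^M(s,x)$ be the value $Y_s$ of the solution of (3.1) started from $x$ at time $s$. This problem can be solved in the filtration generated by $\mathcal F_s^0$ and the noise after $s$. By independence of increments, that solution also solves (3.1) in the full filtration. Hence $v^M(s,x)$ is $\mathcal F^0_s$-measurable. For the same reason, the optimal state is a function of $\xi$ and the noise, and the set of MFE depends on $\xi$ only through its law.

For two vector fields, put
$$S(v,v')=\sup_x\max_i\big(v^i(x)-v'^{\,i}(x)\big)^+ .$$

**Lemma 4.1.** There is $C\ge1$, depending only on $K,T,d$, such that the following hold a.s. for each $s$.

1. The field $v=v^M(s,\cdot)$ has a $C$-Lipschitz version, and $Y_s=v(X_s)$ for each solution of (3.1) against $M$.
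2. For all $x,z$ and $i$, we have $v^i(x+z)-v^i(x)\ge-C(z^i)^+-C|z^-|$.
3. Any two such fields differ by at most $C$, even if they are driven by different copies of the noise.
4. If $M,M'$ are flows on the same basis with $\varrho_0(M_u,M'_u)\le a$ for all $u\ge s$, then $S(v^M(s,\cdot),v^{M'}(s,\cdot))\le Ca$.

*Proof.* The Lipschitz bound is Proposition 3.7.1. The identity in part 1 holds for simple initial values at time $s$, and then for all by approximation.

For part 2, pass from $x$ to $x+z^+$ by Proposition 3.7.2, and then to $x+z$ by the Lipschitz bound.

For part 3, Proposition 3.7.1 shows that each field is within $C_1K$ of the deterministic field of the constant flow $\delta_0$.

For part 4, let $(\xi,\xi')$ attain $\varrho_0(m,m')\le a$. The law of $\xi\vee\xi'$ dominates $m$ and is within distance $a$ of $m'$. Thus $H(\cdot,m')\ge H(\cdot,m)-Ka\mathbf 1$ for each $H$ in Assumption 3.1. Now apply both parts of Proposition 3.7, with the datum of $M$ lowered by $Ka\mathbf 1$ as an intermediate. ∎

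Let $\mathcal V(t,m)$ be the set of the deterministic fields $v^M(t,\cdot)$, where $M$ ranges over the MFE from $(t,m)$. The continuation of an equilibrium is an equilibrium (Lemma A.1). That is, for every MFE $M$ and each later time $s$,
$$v^M(s,\cdot)\in\mathcal V(s,M_s)\quad\text{a.s.} \tag{4.1}$$

**Lemma 4.2.** From every $(t,m)$ there are two MFE whose optimal states satisfy $X^-\le X\le X^+$ for every equilibrium state $X$. Their initial fields satisfy $v^-\le v^+$. If $v^-=v^+$, the MFE is unique.

*Proof.* Let $X^\circ$ be the optimal state against the constant flow $\delta_0$. By Proposition 3.7.1 and Gronwall's lemma, the optimal state against any flow differs from $X^\circ$ by a process with $C_2$-Lipschitz paths, where $C_2=C_1Ke^{C_1T}$.

Let $\mathcal I$ be the set of adapted $Z$ with $Z_t=\xi$ such that each coordinate of $Z-X^\circ$ is $C_2$-Lipschitz. This is a complete lattice. Indeed, the essential suprema of a family at rational times are attained along a countable subfamily, whose pathwise supremum lies in $\mathcal I$.

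Let $\mathcal R(Z)$ be the optimal state against $\mathrm{Law}(Z_\cdot\mid\mathcal F_T^0)$. By Proposition 3.7.2, $\mathcal R$ is a nondecreasing map of $\mathcal I$ into itself. By Tarski's theorem [Tar55], it has a least and a greatest fixed point. The remaining claims follow from Lemma 4.1.4 with $a=0$ and from Proposition 3.7.2. ∎

## 5 Comparison of equilibria and proof of the main theorem

The key step compares arbitrary equilibria whose initial laws are nearly strictly ordered. With $C$ from Lemma 4.1, put
$$\kappa=C\sqrt d+1,\qquad c_0=\frac{e^{-2\kappa T}}{2C}.$$

**Proposition 5.1.** Let Assumption 3.1 and (IV) hold, and let $\varepsilon>0$. If $\varrho_\varepsilon(m,m')\le c_0\varepsilon$, then
$$v\le v'+\varepsilon\mathbf 1\qquad\text{for all }t\in[0,T],\ v\in\mathcal V(t,m),\ v'\in\mathcal V(t,m').$$

To prove it, we run two equilibria $M,M'$ from $(t,m)$ and $(t,m')$ on one probability space. The initial pair $(\xi,\xi')$ is independent of all noises. The first population is driven by $(I,W,\mu)$ and the second by $(I,W',\mu')$. Given independent copies $\hat W,\hat\mu$, we use three couplings.

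- **(S)** $W'=W$ and $\mu'=\mu$.
- **(B)** $\mu'=\mu$ and $W'=\sqrt{1-\beta^2}\,W+\beta\hat W$, for some $\beta\in(0,1)$.
- **(J)** $W'=W$, while $\mu'=\hat\mu$ on $A\times[0,1]$ and $\mu'=\mu$ elsewhere. Here $A\subset(t,T]\times E$ is a deterministic set of finite $ds\otimes\nu$-measure.

Both noises have independent increments in the joint filtration, so (3.1) holds there for both populations.

Let $\mathcal G$ be generated by the two common noises up to time $T$, and write $\|Z\|_{\mathcal G}=\mathbb E[|Z|^2\mid\mathcal G]^{1/2}$. The field $\mathcal G$ arises from either common noise by adding variables independent of that population's initial state and noise. Hence the conditional law of $(X_s,X'_s)$ given $\mathcal G$ is a coupling of $M_s$ and $M'_s$. With $\Delta=X'-X$, it follows that
$$\varrho_r(M_s,M_s')\le\|(r\mathbf 1-\Delta_s)^+\|_{\mathcal G}\qquad\text{for }\mathcal G\text{-measurable }r. \tag{5.1}$$

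Let $D$ be the increment of $\Lambda'-\Lambda$ since time $t$. Put $S_s=S(v^M(s,\cdot),v^{M'}(s,\cdot))$, so that $S_s\le C$. By Lemma 4.1,
$$\Delta_s=\Delta_t+\int_t^s\eta_u\,du+D_s,\qquad \eta^i_s\ge-C(\Delta_s^i)^+-C|\Delta_s^-|-S_s . \tag{5.2}$$

The first lemma controls the drift.

**Lemma 5.2.** Let $a\ge0$. Let $y:[t,t']\to\mathbb R^d$ and $r:[t,t']\to[0,\infty)$ be absolutely continuous, with
$$\dot y^i\ge-C(y^i)^+-C|y^-|-a,\qquad\dot r\le-Cr-a\qquad\text{a.e.}$$
Then $z=(r\mathbf 1-y)^+$ satisfies
$$|z_s|\le e^{C\sqrt d(s-t)}|z_t|,\qquad z_s\le z_t+\frac{e^{C\sqrt d(s-t)}-1}{\sqrt d}\,|z_t|\,\mathbf 1 .$$

*Proof.* We have $|y^-|\le|z|$, and $(y^i)^+\le r$ wherever $z^i>0$. Thus $\dot z^i\le C|z|$ a.e. Gronwall's lemma gives the first bound, and integration gives the second. ∎

The next lemma is the only place where (IV) enters the proof. It produces a difference of noises that beats the drift in direction $n$ and has a small conditional second moment.

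**Lemma 5.3.** Let (IV) hold, and let $\chi>0$ and $0<\delta<\min\{1,T\}$. There is $\varepsilon_1\in(0,\delta]$ with the following property. For all $t\le T-\delta$ and $n\in\Sigma$, there are a coupling (B) or (J) and a stopping time $t+\tau$, where $\tau$ is $\mathcal G$-measurable with finitely many values in $[\varepsilon_1,\delta]$, such that
$$\mathbb P\big(\|D^*\|_{\mathcal G}^2\le\chi\tau\big)\ge1-\delta,\qquad\mathbb P\big(n\cdot\bar D>4C\tau\big)>\tfrac13 . \tag{5.3}$$
Here $D^*=\sup_{t\le s\le t+\tau}|D_s|$ and $\bar D=\mathbb E[D_{t+\tau}\mid\mathcal G]$.

*Proof.* By stationarity, take $t=0$. For a fixed coupling and a fixed $\tau$, (5.3) is an open condition on $n$. Since $\Sigma$ is compact, it suffices to treat one $n$, with some finitely valued $\tau\in(0,\delta]$.

*Case $\sigma^\top n\ne0$.* Use (B) and a constant $\tau$. Then $D$ is $\mathcal G$-measurable. By scaling, the first probability in (5.3) does not depend on $\tau$, and it tends to $1$ as $\beta\downarrow0$. For fixed $\beta$, the second tends to $\frac12$ as $\tau\downarrow0$.

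*Case $\int|n\cdot\bar\gamma|\,d\nu=\infty$.* We have $|n\cdot\bar\gamma|\le\sqrt q$. So the integral over $\{q>\delta^2\}$ is at most $\delta^{-1}\int q\,d\nu<\infty$. Therefore the set
$$A_0=\Big\{(s,e):\ q(e)\le\delta^2,\quad\frac{q(e)}\chi<s<\frac{|n\cdot\bar\gamma(e)|}{4C}\Big\}\subset(0,\delta)\times E$$
has measure
$$\int_{\{q\le\delta^2\}}\Big(\frac{|n\cdot\bar\gamma|}{4C}-\frac q\chi\Big)^+d\nu=\infty .$$

Use (J) with a set $A\subset A_0$ whose measure is finite and at least $2$. The compensators cancel in $D$. So $D$ moves only at the finitely many atoms over $A$, by $+\gamma$ at those of $\hat\mu$ and by $-\gamma$ at those of $\mu$. Such an atom exists with probability at least $1-e^{-4}$. Given the position $(s,e)$ of the first one, both signs are equally likely.

Let $\tau$ be $s$ rounded up to a multiple of $\delta/k$, and let $\tau=\delta$ if there is no atom. With probability tending to $1$ as $k\to\infty$, there is at most one atom up to time $\tau$. If there is none, then $D^*=0$. If there is exactly one, its mark $u$ is uniform given $\mathcal G$, and so
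$$\|D^*\|_{\mathcal G}^2=q(e)\le\chi\tau,\qquad\bar D=\pm\bar\gamma(e).$$
For one of the two signs, $n\cdot\bar D>4Cs$. Since $\tau\to s$, the lower limit of the second probability in (5.3) is at least $(1-e^{-4})/2>\frac13$. Take $k$ large. ∎

We now estimate the effect of this coupling on the shortfall.

**Lemma 5.4.** Let $p,\lambda>0$, $r(s)=\lambda e^{-\kappa s}$ and $\chi=p^2/(4d)$. In Lemma 5.3, take $\delta$ so small that $e^{C\sqrt d\,\delta}\le2$ and $16C^2\delta\le1$. Suppose that
$$Z=\big((r(t)-\varepsilon_1)\mathbf 1-\Delta_t\big)^+\quad\text{satisfies}\quad\|Z\|_{L^2}\le pe^{\kappa t}.$$
Choose $n\in\Sigma$ such that $\mathbb EZ$ is a nonnegative multiple of $n$, and use the corresponding coupling. Then, on the event $\{\|D^*\|_{\mathcal G}^2\le\chi\tau\}$,
$$\varrho_{r(t+\tau)-\ell}\,(M_{t+\tau},M'_{t+\tau})\le pe^{\kappa(t+\tau)},\qquad\text{where }\ell=(4C\tau-n\cdot\bar D)^+ .$$

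*Proof.* Let $B$ solve $\dot B=C+2C|D|+C\sqrt d\,B$ with $B_t=\varepsilon_1$. Since $\varepsilon_1\le\tau\le\delta$, we have $B_{t+\tau}\le4C\tau(1+D^*)$.

By (5.2), the path $y=\Delta-D+B\mathbf 1$ satisfies the hypothesis of Lemma 5.2 with $a=0$, and $z_t=Z$. Put $b=4C\tau-\ell=\min\{4C\tau,n\cdot\bar D\}$. The second bound of that lemma gives
$$(r(t+\tau)-\ell)\mathbf 1-\Delta_{t+\tau}\le\big(Z+b\mathbf 1-D_{t+\tau}\big)+\Big(\frac{e^{C\sqrt d\tau}-1}{\sqrt d}|Z|+4C\tau D^*\Big)\mathbf 1 . \tag{5.4}$$

Write $P=pe^{\kappa t}\ge p$. We have $\mathbb EZ\cdot(b\mathbf 1-\bar D)\le0$ and $|b|\le|\bar D|\le\|D^*\|_{\mathcal G}$. As $Z$ is independent of the noises, on the given event
$$\|Z+b\mathbf 1-D_{t+\tau}\|_{\mathcal G}^2=\|Z\|_{L^2}^2+2\,\mathbb EZ\cdot(b\mathbf 1-\bar D)+\|b\mathbf 1-D_{t+\tau}\|_{\mathcal G}^2\le P^2+4d\chi\tau\le P^2(1+\tau).$$
By (5.1) and (5.4), the shortfall in question is at most
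$$P\big(1+\tfrac\tau2\big)+\big(e^{C\sqrt d\tau}-1\big)P+2Cp\,\tau^{3/2}\le P\big(e^{C\sqrt d\tau}+\tau\big)\le Pe^{\kappa\tau}.\qquad∎$$

*Proof of Proposition 5.1.* Put $p=c_0\varepsilon$ and $a=Cpe^{\kappa T}=\frac12\varepsilon e^{-\kappa T}$. For $\lambda>0$, call $(t,m,m')$ *$\lambda$-separated* if
$$\varrho_{\lambda e^{-\kappa t}}(m,m')\le pe^{\kappa t}.$$
Let $\Theta(\lambda)$ be the supremum of $(S(v,v')-a)^+$ over all $\lambda$-separated triples and all $v\in\mathcal V(t,m)$, $v'\in\mathcal V(t,m')$. The function $\Theta$ is nonincreasing and bounded by $C$.

The triples in the proposition are $\varepsilon$-separated, and $a\le\varepsilon$. So it suffices to show $\Theta(\varepsilon)=0$. For a separated triple, we always start from a pair $(\xi,\xi')$ that attains the shortfall.

**Step 1. A $\lambda$-separated triple with $\lambda e^{-\kappa t}\ge e^{C(T-t)}-1$ has $S_t\le a$.**

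Use coupling (S). Apply Lemma 5.2 to $\Delta$, with $C$ in place of $a$ and with $r(s)=e^{C(T-s)}-1$. This gives
$$|\Delta_s^-|\le e^{\kappa(s-t)}\big|(\lambda e^{-\kappa t}\mathbf 1-\Delta_t)^+\big| .$$
By (5.1), $\varrho_0(M_s,M'_s)\le pe^{\kappa T}$ for all $s$. Lemma 4.1.4 gives $S_t\le a$. In particular, $\Theta(\lambda)=0$ for large $\lambda$.

**Step 2. If $\varepsilon\le\lambda'<\lambda$ and $\Theta(\lambda')\le a$, then $\Theta(\lambda)=0$.**

Take a $\lambda$-separated triple and coupling (S). Put $r(s)=\lambda e^{-\kappa s}$ and $z=(r\mathbf 1-\Delta)^+$. We claim that
$$|z_s|\le e^{\kappa(s-t)}|z_t|\qquad\text{on }[t,T]. \tag{5.5}$$

Suppose that this holds up to a deterministic time $u$. Let $\tilde r$ solve $\dot{\tilde r}=-C\tilde r-C$ with $\tilde r(u)=r(u)$. There is $h>0$, independent of $u$, such that $\tilde r(s)\ge\lambda'e^{-\kappa s}$ on $[u,(u+h)\wedge T]$. By Lemma 5.2 and (5.1), the triple $(s,M_s,M'_s)$ is a.s. $\lambda'$-separated for each $s$ in this interval.

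By (4.1), it follows that $S_s\le a+\Theta(\lambda')\le2a$ there. Since $2a\le r$, we have $\dot r\le-Cr-2a$. A second application of Lemma 5.2 extends (5.5) to $(u+h)\wedge T$. This proves the claim by induction.

As in Step 1, (5.5) implies $S_t\le a$.

**Step 3. The function $\Theta$ is continuous on $(0,\infty)$.**

Fix $\lambda>0$. Take $\chi=p^2/(4d)$, a small $\delta$, and $\varepsilon_1$ from Lemma 5.3. Put $\lambda_\pm=\lambda\pm\varepsilon_1/2$. Consider a $\lambda_-$-separated triple and two equilibria. If $t>T-\delta$, then $S_t\le a$ by Step 1, once $\delta$ is small enough.

If $t\le T-\delta$, then Lemma 5.4 applies with $\lambda_+$ in place of $\lambda$. For its coupling we have
$$S_t\le\mathbb E[S_{t+\tau}]+C_3\sqrt\delta, \tag{5.6}$$
where $C_3$ depends only on $K,T,d$ and the law of the noise. To see this, start one agent in each population from the same point $x$, and denote their states by $\check X,\check X'$. Optional stopping in (3.1) gives
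$$v(x)-v'(x)=\mathbb E\Big[v^M(t+\tau,\check X_{t+\tau})-v^{M'}(t+\tau,\check X'_{t+\tau})+\int_t^{t+\tau}\big(F(s,\check X_s,M_s)-F(s,\check X'_s,M'_s)\big)ds\Big].$$
By Lemma 4.1 and Gronwall's lemma, $|\check X'-\check X|\le e^{C\delta}(C\delta+D^*)$ on $[t,t+\tau]$. Doob's inequality gives $\mathbb ED^*=O(\sqrt\delta)$, uniformly over the couplings. The Lipschitz bounds now give (5.6), uniformly in $x$.

Put $\lambda_\delta=\lambda-e^{\kappa T}(4C\delta+\sqrt{\chi\delta})$. By Lemmas 5.3 and 5.4, the triple reached at time $t+\tau$ is $\lambda_\delta$-separated with probability at least $1-\delta$. It is $\lambda_+$-separated with probability at least $\frac13-\delta\ge\frac14$. By (4.1) and (5.6),
$$\Theta(\lambda_-)\le\tfrac14\Theta(\lambda_+)+\tfrac34\Theta(\lambda_\delta)+C\delta+C_3\sqrt\delta .$$
Let $\delta\downarrow0$. The one-sided limits satisfy $\Theta(\lambda-)\le\frac14\Theta(\lambda+)+\frac34\Theta(\lambda-)$. As $\Theta$ is nonincreasing, they are equal.

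**Step 4. Conclusion.** Let $\lambda^*=\inf\{\lambda\ge\varepsilon:\Theta(\lambda)=0\}$. It is finite by Step 1, and $\Theta(\lambda^*)=0$ by Step 3. If $\lambda^*>\varepsilon$, continuity provides $\lambda'\in[\varepsilon,\lambda^*)$ with $\Theta(\lambda')\le a$. Step 2 then gives $\Theta=0$ on $(\lambda',\infty)$, a contradiction. Hence $\Theta(\varepsilon)=0$. ∎

*Proof of Theorem 3.4.1.* Let $v_m^\pm$ be the extremal initial fields from $(0,m)$. By Lemma 4.2, $\mathcal N$ is covered by the countably many sets
$$\mathcal N'=\big\{m:\ (v_m^-)^i(x)\le b,\quad(v_m^+)^i(x)\ge b'\big\},$$
where $1\le i\le d$, $x\in\mathbb Q^d$, and $b<b'$ are rational. By Proposition 5.1,
$$\varrho_\varepsilon(m,m')>c_0\varepsilon\qquad\text{for all }m,m'\in\mathcal N'\text{ and }0<\varepsilon<b'-b. \tag{5.7}$$
So for $m\in\mathcal N'$ and all small $\varepsilon$, the ball of radius $c_0\varepsilon$ around $m+\varepsilon\mathbf 1$ misses $\mathcal N'$. Hence $\mathcal N'$ is nowhere dense.

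Now fix any $m$. By (5.7), the set $\{y:m+y\in\mathcal N'\}$ contains no two points of which one exceeds the other in every coordinate. Neither does its closure. The closure therefore meets each line in direction $\mathbf 1$ at most once, and it is null by Fubini's theorem. ∎

For the converse, and again in Section 7, we use the costs
$$f=0,\qquad g(x,m)=-\varphi\big(\Phi(\langle m\rangle)\big)\,\mathbf 1\cdot x .$$
Here $\varphi:\mathbb R\to\mathbb R$ is bounded, odd, Lipschitz and nondecreasing. The function $\Phi:\mathbb R^d\to\mathbb R$ is Lipschitz and nondecreasing, with $\Phi(x+z\mathbf 1)=\Phi(x)+z$.

These costs satisfy Assumption 3.1. By (3.1), the optimal control is $a_s\mathbf 1$ for a scalar martingale $a$ of the common filtration. The MFE from $(0,m)$ therefore correspond one-to-one to the càdlàg solutions of
$$a_s=\mathbb E\Big[\varphi\Big(\int_0^Ta_u\,du+\Phi\big(\langle m\rangle+\bar\Lambda_T\big)\Big)\ \Big|\ \mathcal F_s^0\Big]. \tag{5.8}$$

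*Proof of Theorem 3.4.2.* Choose $n\in\Sigma$ such that $L=n\cdot\bar\Lambda$ has finite variation. By (L1), there is $c$ such that
$$\mathbb P\big(|L_s|\le cs\text{ for all }s\le T\big)\ge\tfrac34 .$$
Take $\Phi(x)=n\cdot x$ and $\bar a=2(R+cT+1)/T$. Take $\varphi$ smooth, with $\varphi=\bar a$ on $[1,\infty)$.

Let $\vartheta=\inf\{s\le T:L_s<-cs\}$, with $\inf\emptyset=\infty$. By independence of increments, $\mathbb P(\vartheta=\infty\mid\mathcal F^0_s)\ge\frac34$ on $\{s<\vartheta\}$. Put
$$a^0_s=\tfrac12\bar a\,1_{\{s<\vartheta\}}-\bar a\,1_{\{s\ge\vartheta\}} .$$
Let $|\langle m\rangle|\le R$, and insert $a^0$ on the right of (5.8). On $\{\vartheta=\infty\}$ the argument of $\varphi$ is at least $1$. Hence the result is at least $a^0$, and its value at time $0$ is at least $\bar a/2$.

The right side of (5.8) is nondecreasing in $a$. Its iterates from $a^0$ therefore increase, and by dominated convergence they yield a solution with $a_0\ge\bar a/2$. The same argument with signs reversed gives a solution with $a_0\le-\bar a/2$. ∎

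## 6 Uniqueness for a prescribed initial law

We prove the first two parts of Theorem 3.5. The idea is to apply Proposition 5.1 to two independent populations just after time $0$. Write $\Lambda=\bar\Lambda+I+Q$, where $Q=\int(\gamma-\bar\gamma)\,d\tilde\mu$. For $\xi\sim m$, put
$$w_s=\mathcal W_2\big(\mathrm{Law}(\xi+Q_s\mid\mathcal F_T^0),\,m\big).$$
In this section, primes refer to an independent copy of the noise.

**Lemma 6.1.** Let Assumption 3.1 and (IV) hold, and put $\varepsilon_s=\min_i(\bar\Lambda'^{\,i}_s-\bar\Lambda_s^i)$. If
$$\limsup_{s\downarrow0,\ s\in\mathbb Q}\ \frac{\varepsilon_s}{s+w_s+w'_s}=\infty\quad\text{a.s.}, \tag{6.1}$$
then $m\notin\mathcal N$.

*Proof.* Drive the greatest MFE $M$ by the first noise and the least MFE $M'$ by the second. Let $m_s=\mathrm{Law}(\xi+I_s)$. The variable $y=\mathbb E[\sup_u|Y_u|^2\mid\mathcal F^0_T]^{1/2}$ is a.s. finite, and
$$\mathcal W_2(M_s,\,m_s+\bar\Lambda_s)\le w_s+sy .$$
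The same bound holds with primes. Since $\varrho_{\varepsilon_s}(m_s+\bar\Lambda_s,m_s+\bar\Lambda'_s)=0$, we obtain
$$\varrho_{\varepsilon_s}(M_s,M'_s)\le w_s+w_s'+s(y+y').$$

By (6.1), there is a.s. a sequence of rational times $s\downarrow0$ along which $\varepsilon_s>0$ and the right side is at most $c_0\varepsilon_s$. Along it, (4.1) and Proposition 5.1 give
$$v^M(s,\cdot)\le v^{M'}(s,\cdot)+\varepsilon_s\mathbf 1 .$$
For each $x$, Lemma 4.1.1 and right-continuity of the solution started from $(0,x)$ show that $v^M(s,x)\to v^+(x)$ a.s. Likewise $v^{M'}(s,x)\to v^-(x)$. As $\varepsilon_s\to0$, we get $v^+\le v^-$, and Lemma 4.2 applies. ∎

*Proof of Theorem 3.5.1–2.* Given the common noise, $Q_s$ is a sum of independent centred vectors, one for each atom of $\mu^0$. Their total variance is
$$V_s=\int_{(0,s]\times E}(q-|\bar\gamma|^2)\,d\mu^0 .$$
This is a subordinator, so $V_s=O(s)$ a.s. by (L1).

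*Part 1.* Condition (O) implies (IV), and by right-continuity it also holds along rational times. So it suffices to show $w_s=O(s)$. If $\gamma=\bar\gamma$, then $w_s=0$.

Suppose that $\gamma-\bar\gamma$ is bounded and that the logarithm of the density is $\theta$-Lipschitz. For suitable constants $\theta'$ and $c$,
$$|z|^2e^{\theta|z|}\le c\sum_i\big(\cosh(\theta'z^i)-1\big).$$
The summands of $Q_s$ are bounded and centred, so $\mathbb E[e^{\pm\theta'Q_s^i}\mid\mathcal F_T^0]\le e^{c'V_s}$ for some constant $c'$. Hence $\mathbb E[|Q_s|^2e^{\theta|Q_s|}\mid\mathcal F_T^0]=O(s)$. Lemma A.2 gives $w_s=O(s)$.

*Part 2.* Condition (IV) holds because $\alpha\ge1$. Put $L=\bar\Lambda'-\bar\Lambda$. Since $w_s^2\le V_s$ and $V$ is a multiple of $[\bar\Lambda]$, we have $w_s+w'_s\le c\,[L]_s^{1/2}$.

The process $L$ agrees with a symmetric $\alpha$-stable process $Z$ until the first large jump of $Z$. By scaling, $(s^{-1/\alpha}L_s,\,s^{-2/\alpha}[L]_s)$ converges in law to $(Z_1,[Z]_1)$ as $s\downarrow0$.

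For each $k$, the event $\{Z_1>k(1+[Z]_1^{1/2})\}$ has positive probability. Indeed, it occurs if the jumps of modulus below $1$ contribute a bounded amount, and the remaining jumps are sufficiently many and all lie in $[1,2]$. Since $s\le s^{1/\alpha}$ for $s\le1$, Fatou's lemma shows that
$$\limsup_{j\to\infty}\frac{L_{1/j}}{1/j+[L]_{1/j}^{1/2}}\ge k$$
with positive probability. By Blumenthal's zero-one law, this holds a.s. As $k$ is arbitrary, (6.1) follows. ∎

## 7 An example with exceptional initial laws

We prove Theorem 3.5.3. The two coordinates of the noise act on alternating, widely separated scales. This allows for a monotone benchmark that hardly reacts to the jumps at any scale.

**The noise.** Put $\epsilon_0=1$ and $\delta_k=2^{-k-6}$ for $k\ge1$. Recursively, put $\ell_k=\delta_k\epsilon_{k-1}/2$ and choose $\epsilon_k>0$ such that
$$\epsilon_{k-1}/\epsilon_k\in\mathbb N,\qquad\epsilon_k\le\ell_k/2,\qquad16\,\epsilon_k\le\delta_k\ell_k^2 .$$
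Jumps of *level $k$* have size $\pm\epsilon_k$, and each sign occurs at rate $1/\epsilon_k$. They act on the first coordinate if $k$ is odd and on the second if $k$ is even. There are no idiosyncratic marks, and $I=0$, $\sigma=0$.

Then $\int q\,d\nu=2\sum_{k\ge1}\epsilon_k<\infty$. The coordinates of $\Lambda=\bar\Lambda$ are independent. Each level contributes $2n^1$ or $2n^2$ to $\int|n\cdot\bar\gamma|\,d\nu$, so (IV) holds.

**The benchmark.** Let $B_k=\{y\in\mathbb R:\mathrm{dist}(y,\epsilon_{k-1}\mathbb Z)\le\ell_k\}$. This periodic set has density $\delta_k$, so almost every $y$ lies in only finitely many $B_k$. Put $\psi(y)=1$ if there is a largest $k$ with $y\in B_k$ and this $k$ is even. Put $\psi(y)=0$ otherwise. Define
$$\Phi(x)=x^2+\int_0^{x^1-x^2}\psi(y)\,dy,\qquad x=(x^1,x^2).$$
This function is odd, nondecreasing and $1$-Lipschitz in each coordinate, and $\Phi(x+z\mathbf 1)=\Phi(x)+z$.

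**Lemma 7.1.** For $0<h\le T\le1$, we have $\mathbb E|\Phi(\Lambda_T)-\Phi(\Lambda_T-\Lambda_h)|\le h/16$.

*Proof.* By equality in law, we may replace $\Lambda_T-\Lambda_h$ by $\Lambda_{T-h}$. For $s\in[T-h,T]$, let $Z_s$ be $\Lambda_{T-h}$ plus the jumps of levels at most $N$ in $(T-h,s]$. Put $y_s=Z^1_s-Z^2_s$.

Fix $k\le N$. The levels below $k$ contribute a multiple of $\epsilon_{k-1}$ to $y_s$. The other levels contribute a centred variable of variance at most $2\sum_{j\ge k}\epsilon_j\le4\epsilon_k$. By Chebyshev's inequality,
$$[y_s-\epsilon_k,\ y_s+\epsilon_k]\subset B_k\qquad\text{with probability at least }1-\delta_k .$$

On this event, a jump of level $k$ changes $\Phi$ by at most the measure of $\bigcup_{j>k}B_j$ in an interval of length $\epsilon_k$. By periodicity, that measure is at most $\epsilon_k\sum_{j>k}\delta_j=\epsilon_k\delta_k$. Off the event, the change is at most $\epsilon_k$.

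Jumps of level $k$ occur at total rate $2/\epsilon_k$. The compensation formula therefore gives
$$\mathbb E|\Phi(Z_T)-\Phi(\Lambda_{T-h})|\le h\sum_k4\delta_k=\frac h{16}.$$
Let $N\to\infty$. ∎

*Proof of Theorem 3.5.3.* Take $\varphi(y)=(-1)\vee(2y)\wedge1$ and $\Psi(y)=\int_0^y\varphi$. Then $\Psi$ is convex and $1$-Lipschitz, with $\Psi(1)=\frac34$. Suppose, for a contradiction, that (5.8) with $\langle m\rangle=0$ has a unique solution for every $T\in(0,1]$.

Consider the scalar control problem
$$J(T)=\inf_a\ \mathbb E\Big[\int_0^T\tfrac12a_s^2\,ds-\Psi\Big(\int_0^Ta_s\,ds+\Phi(\Lambda_T)\Big)\Big],$$
over square-integrable controls adapted to the common noise. By Lemma A.3, it has a minimizer $a$ with $|a|\le1$. Its first-order condition is (5.8).

Equation (5.8) is invariant under changing the signs of both $\Lambda$ and $a$. Uniqueness therefore forces $a_0=0$. Since $a$ is bounded and right-continuous, $\mathbb E|\int_0^ha_s\,ds|=o(h)$.

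Now discard the control and the noise on $[0,h]$, and condition on $\mathcal F_h^0$. Lemma 7.1 gives
$$J(T)\ge J(T-h)-\mathbb E\Big|\int_0^ha_s\,ds\Big|-\frac h{16}.$$
Waiting until time $h$ shows in the same way that $J(T)\le J(T-h)+h/16$. Thus $J$ is Lipschitz, and $J'\ge-\frac1{16}$ almost everywhere. Since $J(0)=0$, we obtain $J(1)\ge-\frac1{16}$.

On the other hand, $\mathbb E\Phi(\Lambda_1)=0$. The control $a\equiv1$ and Jensen's inequality give
$$J(1)\le\tfrac12-\Psi(1)=-\tfrac14 .$$
This is a contradiction. So for some $T\in(0,1]$, equation (5.8) has several solutions when $\langle m\rangle=0$. ∎

## A Appendix

**Lemma A.1.** If $M$ is an MFE from $(t,m)$ and $s\in[t,T]$, then $v^M(s,\cdot)\in\mathcal V(s,M_s)$ a.s.

*Proof.* Let $\omega$ denote the common noise on $(t,s]$, and let $\mathbb P^\omega$ be a regular conditional probability given $\omega$. For almost every $\omega$, the following hold under $\mathbb P^\omega$. The noise after $s$ keeps its law and is independent of $\mathcal F_s$. The state $X_s$ has law $M_s(\omega)$. The process $(M_u(\omega,\cdot))_{u\ge s}$ is a flow for the game started at $s$.

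For $u\ge s$, conditioning on $\mathcal F_u$ means integrating out the noise after $u$, under both $\mathbb P$ and $\mathbb P^\omega$. By Fubini's theorem, for almost every $\omega$, system (3.1) remains valid under $\mathbb P^\omega$ at all rational times in $[s,T]$ and at $T$. This applies to $(X,Y)$ and to the solutions started from $(s,x)$ with $x\in\mathbb Q^d$. Square integrability and the consistency condition in step 3 carry over in the same way. Right-continuity extends the identities to all times.

So $M(\omega,\cdot)$ is an MFE from $(s,M_s(\omega))$, with initial $\sigma$-field $\mathcal F_s$. Its initial field agrees with $v^M(s,\cdot)(\omega)$ on $\mathbb Q^d$, and hence everywhere. ∎

**Lemma A.2.** Let $\xi\sim m\in\mathcal P_2$ have a density $\pi$ such that $\log\pi$ is $\theta$-Lipschitz. Let $Z$ be centred and independent of $\xi$, with $\mathbb E[|Z|^2e^{\theta|Z|}]<\infty$. Then
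$$\mathcal W_2\big(\mathrm{Law}(\xi+Z),m\big)\le\theta\,e^{\theta\mathbb E|Z|}\,\mathbb E\big[|Z|^2e^{\theta|Z|}\big].$$

*Proof.* The curve $r\mapsto\mathrm{Law}(\xi+rZ)$, $0\le r\le1$, solves the continuity equation with velocity
$$b_r(x)=\mathbb E[Z\mid\xi+rZ=x]=\frac{\mathbb E\big[Z\,(\pi(x-rZ)/\pi(x)-1)\big]}{\mathbb E\big[\pi(x-rZ)/\pi(x)\big]} .$$
The numerator has norm at most $\theta\,\mathbb E[|Z|^2e^{\theta|Z|}]$. By Jensen's inequality, the denominator is at least $e^{-\theta\mathbb E|Z|}$. The $\mathcal W_2$-length of such a curve is at most the integral of the $L^2$-norm of its velocity [AGS08, Thm. 8.3.1]. ∎

**Lemma A.3.** Let $\Psi:\mathbb R\to\mathbb R$ be $1$-Lipschitz and let $\zeta\in L^1$. The functional
$$\mathbb E\Big[\int_0^T\tfrac12\dot U_s^2\,ds-\Psi(U_T+\zeta)\Big]$$
has a minimizer among adapted absolutely continuous $U$ with $U_0=0$ and square-integrable derivative. The minimizer can be chosen with $|\dot U|\le1$.

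*Proof.* We use a lattice argument in the spirit of [Top98]. Truncating $\dot U$ to $[-1,1]$ does not increase the cost, so we may restrict to $1$-Lipschitz paths.

Let $e(U)\ge0$ be the excess of the cost over its infimum. We have
$$e(U\vee U')+e(U\wedge U')=e(U)+e(U'),$$
and therefore $e(U\vee U')\le e(U)+e(U')$. Monotone sequences of $1$-Lipschitz paths starting at $0$ converge uniformly. Along such sequences $e$ is lower semicontinuous, by Fatou's lemma and dominated convergence.

Choose $U^k$ with $e(U^k)\le2^{-k}$. Then $e(\sup_{k\ge j}U^k)\le2^{1-j}$. Letting $j\to\infty$ shows that $\limsup_kU^k$ is a minimizer. ∎
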